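# Learning to Control over Lossy Links: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— A controller that learns online changes its policy at every instant, and the main difficulty in bounding its regret is to show that the plant keeps up. In this paper, we give a short proof of the $\mathcal O(\sqrt T)$ regret bound of Aggarwal, Velicheti and Başar for linear-quadratic control with adversarial costs and random packet drops. Earlier analyses of their algorithm and its lossless predecessor rest on a sequential notion of strong stability. We replace this machinery by one induction in the semidefinite order, in which the process noise absorbs the drift of the iterates. We then recover the bound for the original algorithm and parameters, with explicit constants and no controllability or detectability assumption. Finally, we show by an example that the short-horizon behavior hidden by the $\mathcal O$-notation cannot be bounded polynomially in the size of the costs.**

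## I. Introduction

Controllers that act over wireless networks must tolerate the loss of some of their commands. When the cost is known, the resulting linear-quadratic (LQ) problem is well understood [1], [2]. Aggarwal, Velicheti and Başar [3] considered costs that are chosen by an adversary and revealed only after each action. Their main theorem states that projected gradient descent on a semidefinite program (SDP) has regret $\mathcal O(\sqrt T)$ against every mean-square strongly stable (MSSS) policy.

Their proof follows that of Cohen et al. [4] for a lossless link. One factors each closed-loop matrix through a change of coordinates, shows that consecutive coordinate systems are close, deduces that the policy sequence is strongly stable, and bounds products of closed-loop matrices. A separate mixing estimate treats the benchmark. In [3], this takes a two-part stability definition and eight lemmas.

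The contributions of this paper are as follows: (a) we show by a single induction that the true second moments track the SDP iterates up to a small *relative* error, with no factorization of, or bound on, the learner's gains; (b) we apply this one lemma to both the learner and the benchmark and obtain [3, Theorem 1]; and (c) we show that a different tuning removes the restriction in [3] on the drop probability and gives a smaller bound.

Sequential strong stability was introduced in [4] and reused for distributed control in [5]. The closest recent tracking estimate we know of is [6, Lemma 1], which allows for model error and gives an additive bound in terms of strong-stability constants. The methods of [7], [8] analyze different algorithms, for bounded disturbances and lossless actuation.

Several ingredients below are borrowed. The SDP, the algorithm and the three-term regret decomposition come from [3], [4], the last going back to [9]. The gradient descent estimate is due to Zinkevich [10]. Monotone second-moment maps are standard for jump systems [11], and measuring errors relative to an element of a cone is classical [12]. An order comparison for one *fixed* policy appears in [4, Theorem 4.2] and [3, Proposition 1]. What we add is an order comparison along the moving sequence of iterates.

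We first set up the problem (Sec. II) and the benchmark (Sec. III). We then prove the tracking lemma (Sec. IV) and bound the regret (Sec. V). An example (Sec. VI), a discussion (Sec. VII) and two appendices follow. No proof relies on a result from the references.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $\langle D,E\rangle:=Tr(DE)$, the semidefinite order is $\preceq$, and $\pm D\preceq E$ means $-E\preceq D\preceq E$. The blocks of a state-input matrix $\Sigma$ are $\Sigma_{XX},\Sigma_{XU},\Sigma_{UU}$.

## II. Problem Formulation

As in [3], the plant is

$$X_{k+1}=AX_k+\alpha_kBU_k+W_k, \tag{1}$$

with $X_k\in\mathbb R^n$ and $U_k\in\mathbb R^m$. We have $X_0=0$ and control begins at $k=1$, so $X_1=W_0$. The noise is $W_k\sim\mathcal N(0,\Omega)$, where $\Omega\succeq\omega^2I$ and $\omega>0$. The variable $\alpha_k$ equals $0$ with probability $p$ and $1$ with probability $\bar p:=1-p$. All the $W_k$, the $\alpha_k$ and the controller's random draws are independent. The cost of a policy $\mu$ is

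$$J_T(\mu):=\mathbb E\sum_{k=1}^T\left(X_k^\top Q_kX_k+\alpha_kU_k^\top R_kU_k\right),$$

where $Q_k,R_k\succeq0$ have trace at most $\zeta$. These matrices are fixed in advance, and are revealed after $U_k$ is chosen.

**Problem 1.** *Bound the regret $J_T(\mathcal C)-J_T(K^\ast)$ of an online controller $\mathcal C$, uniformly over the cost sequences and over the policies $K^\ast$ in the set $\mathcal M$ of Sec. III.*

Only second moments matter. Let $V_k$ be the second moment of $(X_k^\top\ U_k^\top)^\top$, and let $P_k:=(V_k)_{XX}$. Define $Y_k:=\text{Diag}(Q_k,\bar pR_k)$ and

$$\mathcal F(\Sigma):=pA\Sigma_{XX}A^\top+\bar p\,(A\ B)\,\Sigma\,(A\ B)^\top .$$

The map $\mathcal F$ is linear and preserves $\preceq$. By independence,

$$P_1=\Omega,\qquad P_{k+1}=\mathcal F(V_k)+\Omega,\qquad J_T=\sum_{k=1}^T\langle Y_k,V_k\rangle. \tag{2}$$

We also have $0\preceq Y_k\preceq\zeta I$ and $\|Y_k\|_F\le G:=\zeta\sqrt{1+\bar p^2}$.

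## III. The Benchmark Policies

We need only the stationary part of the definition in [3].

**Definition 1.** *Let $\kappa>0$ and $0<\gamma_1,\gamma_2<1$. A gain $K$ is $(\kappa,\gamma_1,\gamma_2)$–MSSS if $A+BK=ZL_1Z^{-1}$ and $A=ZL_2Z^{-1}$, where*

1. *$\|K\|\le\kappa$ and $\|Z\|\|Z^{-1}\|\le\kappa$ (so that $\kappa\ge1$),*
2. *$\|L_1\|\le1-\gamma_1$ and $\sqrt p\,\|L_2\|\le1-\gamma_2$,*
3. *$\upsilon=\upsilon(p,\gamma_1,\gamma_2):=\bar p(1-\gamma_1)^2+(1-\gamma_2)^2<1$.*

The set $\mathcal M$ consists of the policies $U_k=KX_k$ with such a gain. One may also allow a randomized benchmark, with conditional mean $KX_k$ and conditional covariance $\Sigma^c$. By (2) and induction, this only increases every $V_k$, and hence the benchmark's cost. It therefore suffices to bound the regret against the deterministic policy.

Definition 1 is used only to bound a trace.

**Lemma 1.** *Let $K\in\mathcal M$ and $H:=(I\ \ K^\top)^\top$. There is $S\succeq\Omega$ such that $\Sigma^K:=HSH^\top$ satisfies*

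$$S=\mathcal F(\Sigma^K)+\Omega,\qquad Tr(\Sigma^K)\le\frac{2\kappa^4\,Tr(\Omega)}{1-\upsilon}.$$

*Proof.* Let $\mathcal L(P):=\mathcal F(HPH^\top)=pAPA^\top+\bar p(A+BK)P(A+BK)^\top$. For $P\succeq0$ and $\tilde P:=Z^{-1}PZ^{-\top}$,

$$Tr\big(Z^{-1}\mathcal L(P)Z^{-\top}\big)=p\,Tr(L_2\tilde PL_2^\top)+\bar p\,Tr(L_1\tilde PL_1^\top)\le\upsilon\,Tr(\tilde P).$$

Hence $Tr(\mathcal L^j(\Omega))\le\kappa^2\upsilon^j\,Tr(\Omega)$. Take $S:=\sum_{j\ge0}\mathcal L^j(\Omega)$ and use $\|H\|^2\le2\kappa^2$. □

## IV. Tracking the SDP Policies

For $\sigma>0$, the feasible set of the SDP is the compact convex set

$$\mathcal S:=\{\Sigma\succeq0:\ \Sigma_{XX}=\mathcal F(\Sigma)+\Omega,\ \ Tr(\Sigma)\le\sigma\}.$$

Put $\tau:=\sigma/\omega^2$, which is denoted $\hat\kappa^2$ in [3]. Every $\Sigma\in\mathcal S$ satisfies

$$\Omega\preceq\Sigma_{XX}\preceq\sigma I\preceq\tau\Omega,\qquad \langle Y_k,\Sigma\rangle\le\zeta\sigma. \tag{3}$$

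In particular, $\tau\ge1$ when $\mathcal S$ is nonempty.

The *policy of $\Sigma$* draws $U\sim\mathcal N(KX,M)$, where

$$K:=\Sigma_{XU}^\top\Sigma_{XX}^{-1},\qquad M:=\Sigma_{UU}-K\Sigma_{XX}K^\top.$$

Here $M\succeq0$, being a Schur complement of $\Sigma$. The policy of the matrix $\Sigma^K$ in Lemma 1 is $U=KX$. If the policy of $\Sigma$ is used at instant $k$, then, with $H=(I\ \ K^\top)^\top$,

$$\Sigma=H\Sigma_{XX}H^\top+\text{Diag}(0,M),\qquad V_k=HP_kH^\top+\text{Diag}(0,M). \tag{4}$$

The next lemma is the core of the proof. One step of the dynamics improves an error bound $e\Sigma_{XX}$ to $e(\Sigma_{XX}-\Omega)$, and the gain $e\Omega$ pays for moving to the next target.

**Lemma 2** (Relative tracking)**.** *Let $\Sigma_s,\dots,\Sigma_T\in\mathcal S$ be deterministic, where $s\ge1$, and put $S_k:=(\Sigma_k)_{XX}$. Let the policy of $\Sigma_k$ be used at instant $k$. Suppose that, for some $r\ge0$ and $0\le\delta\le\frac12$,*

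$$\pm(P_s-S_s)\preceq rS_s,\qquad \|S_{k+1}-S_k\|\le\delta\omega^2\quad(s\le k<T).$$

*Then $\pm(V_k-\Sigma_k)\preceq e_k\Sigma_k$, where $e_k:=2\delta+r\left(1-\frac1{2\tau}\right)^{k-s}$. Consequently,*

$$\sum_{k=s}^T|\langle Y_k,V_k-\Sigma_k\rangle|\le2\zeta\sigma(\delta T+\tau r). \tag{5}$$

*Proof.* Suppose that $\pm(P_k-S_k)\preceq e_kS_k$, as is the case for $k=s$. By (4),

$$\pm(V_k-\Sigma_k)=\pm H_k(P_k-S_k)H_k^\top\preceq e_kH_kS_kH_k^\top\preceq e_k\Sigma_k.$$

Applying $\mathcal F$, and using (2) and $\Sigma_k\in\mathcal S$, we get

$$\pm(P_{k+1}-S_k)\preceq e_k(S_k-\Omega).$$

Since $\pm(S_{k+1}-S_k)\preceq\delta\Omega$, replacing $S_k$ by $S_{k+1}$ on both sides costs at most $(1+e_k)\delta\,\Omega\preceq(\delta+e_k/2)\Omega$. Thus

$$\pm(P_{k+1}-S_{k+1})\preceq e_kS_{k+1}-\frac{e_k-2\delta}{2}\,\Omega\preceq\Big(e_k-\frac{e_k-2\delta}{2\tau}\Big)S_{k+1}=e_{k+1}S_{k+1},$$

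where the second inequality uses (3). This completes the induction. Finally, $Y_k\succeq0$ and (3) give $|\langle Y_k,V_k-\Sigma_k\rangle|\le\zeta\sigma e_k$, and summing gives (5). □

## V. Regret Analysis

The controller $\mathcal C$ is that of [3], unchanged.

> **Algorithm 1** (parameters $\eta,\sigma>0$). Set $\Sigma_1=I$. For $k=1,\dots,T$:
>
> 1. Observe $X_k$ and draw $U_k$ from the policy of $\Sigma_k$.
> 2. Receive $Q_k,R_k$ and set $\Sigma_{k+1}=\text{Proj}_{\mathcal S}[\Sigma_k-\eta Y_k]$, projecting in the Frobenius norm.

The matrix $\Sigma_1$ need not belong to $\mathcal S$. Its policy is $U_1\sim\mathcal N(0,I)$, so $P_2=A\Omega A^\top+\bar pBB^\top+\Omega$. We account for this start-up through the constants

$$r_0:=\|P_2\|/\omega^2\ge1,\qquad c_0:=\zeta(\sigma+1)+2\zeta\sigma\tau(r_0+1).$$

**Proposition 1.** *Suppose that $\eta G\le\omega^2/2$, and let $\mu^\ast$ be the policy of any $\Sigma^\ast\in\mathcal S$. Then*

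$$J_T(\mathcal C)-J_T(\mu^\ast)\le\frac{\sigma^2}{\eta}+3\tau G^2\eta T+c_0. \tag{6}$$

*Proof.* Let $V_k^\ast$ be the second moments under $\mu^\ast$. The learner's first stage costs $Tr(Q_1\Omega)+\bar p\,Tr(R_1)\le\zeta(\sigma+1)$. The regret over the remaining stages equals

$$\sum_{k=2}^T\langle Y_k,V_k-\Sigma_k\rangle+\sum_{k=2}^T\langle Y_k,\Sigma_k-\Sigma^\ast\rangle+\sum_{k=2}^T\langle Y_k,\Sigma^\ast-V_k^\ast\rangle .$$

The iterates are deterministic because the costs are fixed in advance. Projection is nonexpansive, so $\|\Sigma_{k+1}-\Sigma_k\|_F\le\eta G$ for $k\ge2$. Since $0\preceq P_2\preceq r_0S_2$ and $r_0\ge1$, Lemma 2 applies with $(s,r,\delta)=(2,r_0,\eta G/\omega^2)$. It bounds the first sum by $2\zeta\tau G\eta T+2\zeta\sigma\tau r_0$.

Since $0\preceq\Omega\preceq\Sigma^\ast_{XX}$, Lemma 2 also applies to the constant sequence $\Sigma^\ast$ with $(s,r,\delta)=(1,1,0)$. It bounds the third sum by $2\zeta\sigma\tau$.

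For the second sum, nonexpansiveness gives

$$2\eta\langle Y_k,\Sigma_k-\Sigma^\ast\rangle\le\|\Sigma_k-\Sigma^\ast\|_F^2-\|\Sigma_{k+1}-\Sigma^\ast\|_F^2+\eta^2G^2 .$$

Both $\Sigma_2$ and $\Sigma^\ast$ are positive semidefinite with trace at most $\sigma$, so $\|\Sigma_2-\Sigma^\ast\|_F^2\le2\sigma^2$. By telescoping, the second sum is at most $\sigma^2/\eta+G^2\eta T/2$. Adding the bounds, and using $\zeta\le G$ and $\tau\ge1$, gives (6). □

The main theorem of [3] now follows by inserting its parameters.

**Theorem 1.** *Let $0<p\le1$, and let $K^\ast$ be a $(\kappa,\gamma_1,\gamma_2)$–MSSS policy with conditional covariance $\Sigma^c\succeq0$. Define*

$$W_p:=\bar pB\Sigma^cB^\top+\Omega,\qquad\Gamma:=\frac1{\gamma_2}+\bar p\,\frac{1-\gamma_1}{\gamma_1}.$$

*Run Algorithm 1 with $\sigma=2\kappa^4Tr(W_p)\Gamma$ and $\eta=\omega^3/(4\sqrt{\sigma T})$. Suppose that $Tr(W_p)\le\lambda^2$ and $\upsilon(p,\frac1{2\tau},\frac1{2\tau})<1$. Then, for every $T\ge1$,*

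$$J_T(\mathcal C)-J_T(K^\ast)\le4\kappa^4\lambda^2\big(2\tau^{3/2}+\zeta^2\big)\,\Gamma\sqrt T+c, \tag{7}$$

*where $c$ depends neither on $T$ nor on the choice of admissible costs. For $T\ge G^2/(4\tau)$, one may take $c=c_0$. In particular, for $T\ge8\kappa^4\lambda^2\Gamma/\omega^2$,*

$$J_T(\mathcal C)-J_T(K^\ast)=\mathcal O\Big(poly(\kappa,\gamma_1^{-1},\gamma_2^{-1},\lambda,\omega^{-1},\zeta)\,\Gamma\sqrt{(1+\bar p^2)T}\Big).$$

*Proof.* See Appendix A. □

**Remark 1.** The $\mathcal O$-notation absorbs the $T$-independent term $c$. It must be read this way in [3] as well, for two reasons.

- The choice $\Sigma_1=I$ forces a dependence on $B$. If $A=0$ and $K^\ast=0$, the regret is at least $\bar p\,Tr(Q_2BB^\top)$.
- The prescribed step size does not scale with $\zeta$. If $G\le4\tau$, the horizon condition of [3] already implies $T\ge G^2/(4\tau)$. For large $\zeta$, the next section shows that no bound polynomial in $\zeta$ can hold on all the shorter horizons.

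Both effects disappear under the tuning in Sec. VII.

## VI. A Numerical Example

This example is not needed for Theorem 1. It shows that the threshold $G^2/(4\tau)$ has the right order in $\zeta$. Take the state $(x_1,x_2,y_1,y_2)$, the input $(u_1,u_2)$, $\Omega=I$ and $\bar p=1/25$. For $\{i,j\}=\{1,2\}$, let

$$x_j^+=40\,\alpha u_i+\text{noise},\qquad y_i^+=\tfrac12x_i+\alpha u_i+\text{noise}. \tag{8}$$

The pair $(A,B)$ is controllable and $\|A\|=\frac12$. The gain $K^\ast=0$ is $(1,\frac12,\frac12)$–MSSS with $Z=I$. With $\omega=1$ and $\lambda=2$, we get $\Gamma=2.04$, $\sigma=\tau=16.32$ and $\upsilon(p,\frac1{2\tau},\frac1{2\tau})<0.98$. All the hypotheses of [3] thus hold for $T\ge66$.

**Proposition 2.** *Let the stage costs be $\theta\sqrt T\,(y_i^2+\alpha\|u\|^2)$, with $i$ alternating between $1$ and $2$, so that $\zeta=2\theta\sqrt T$. If the constant $\theta$ is large enough, the regret of Algorithm 1 on (8), tuned as in Theorem 1, grows exponentially in $T$.*

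*Proof.* See Appendix B. □

## VII. Conclusion & Discussions

We have derived the regret bound of [3] from a trace estimate, one induction in the semidefinite order, and the gradient descent inequality. We close with two consequences of the argument.

**Arbitrary drop probabilities:** The condition $\upsilon(p,\frac1{2\tau},\frac1{2\tau})<1$ forces $\bar p=\mathcal O(1/\tau)$, so it excludes reliable links. We use it only to check that the prescribed $\sigma$ is large enough. To dispense with it, take

$$\sigma=\frac{2\kappa^4Tr(\Omega)}{1-\upsilon},\qquad\eta=\frac{\sigma}{2G\sqrt{\tau T}},\qquad\Sigma_1\in\mathcal S.$$

Lemma 1 then gives $\Sigma^K\in\mathcal S$ for every $K\in\mathcal M$. The proof of Proposition 1 runs from $k=1$ with $r=1$, which replaces $c_0$ by $4\zeta\sigma\tau$. For every $p$, every $K^\ast\in\mathcal M$ and every $T\ge\tau$, we obtain

$$J_T(\mathcal C)-J_T(K^\ast)\le8G\sigma\sqrt{\tau T}.$$

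In the present notation, the lossless bound of [4, Theorem 5.1] is $\mathcal O(\zeta\sigma\tau^{3/2}\sqrt T)$, which is larger by a factor of order $\tau$.

**Other channels:** Lemma 2 uses only that $\mathcal F$ is linear and order preserving. It therefore holds for any plant $X_{k+1}=A_kX_k+B_kU_k+W_k$ whose pairs $(A_k,B_k)$ are i.i.d., square integrable, and independent of the noise and of $(X_k,U_k)$. One takes $\mathcal F(\Sigma)=\mathbb E[(A_k\ B_k)\Sigma(A_k\ B_k)^\top]$. This covers fading, as well as separate losses on each actuator.

## Appendix A

*Proof of Theorem 1.* We first check that $\Sigma^{K^\ast}\in\mathcal S$. By Lemma 1 and $W_p\succeq\Omega$, it suffices to show that $(1-\upsilon)\Gamma\ge1$.

Since $\tau\ge2\Gamma\ge2/\gamma_2$, the hypothesis on $p$ gives

$$(1+\bar p)\big(1-\tfrac{\gamma_2}2\big)\le(1+\bar p)\big(1-\tfrac1{2\tau}\big)^2<1\le(1+\gamma_2)\big(1-\tfrac{\gamma_2}2\big).$$

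Hence $\bar p<\gamma_2$. Now $(1-\upsilon)\Gamma=f(\bar p)$ for the concave quadratic

$$f(x):=\big(\gamma_2(2-\gamma_2)-x(1-\gamma_1)^2\big)\Big(\frac1{\gamma_2}+x\,\frac{1-\gamma_1}{\gamma_1}\Big).$$

We have $f(0)=2-\gamma_2\ge1$, and

$$f(\gamma_2)=\big(2-\gamma_2-(1-\gamma_1)^2\big)\Big(1-\gamma_2^2+\frac{\gamma_2^2}{\gamma_1}\Big)\ge(1-\gamma_2+\gamma_1)\Big(1-\gamma_2+\frac{\gamma_2^2}{\gamma_1}\Big)\ge1,$$

where the last step is the Cauchy–Schwarz inequality. By concavity, $f(\bar p)\ge1$.

Next, $\eta=\omega^2/(4\sqrt{\tau T})$, so the condition $\eta G\le\omega^2/2$ is equivalent to $T\ge G^2/(4\tau)$. For these $T$, Proposition 1 with $\Sigma^\ast=\Sigma^{K^\ast}$ bounds the regret by

$$\sigma\Big(4\tau^{3/2}+\frac{3G^2}{4\sqrt\tau}\Big)\sqrt T+c_0 .$$

Since $\sigma\le2\kappa^4\lambda^2\Gamma$, $G^2\le2\zeta^2$ and $\tau\ge1$, this gives (7) with $c=c_0$.

Only finitely many horizons remain. For each of them, $J_T(\mathcal C)$ is bounded uniformly over the admissible costs, because $(K,M)$ is a continuous function of $\Sigma$ on the compact set $\mathcal S$. Enlarging $c$ covers these horizons. The final assertion follows from $\tau\le2\kappa^4\lambda^2(\gamma_1^{-1}+\gamma_2^{-1})/\omega^2$. □

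**Remark 2.** The check that $(1-\upsilon)\Gamma\ge1$ is needed only to retain the value of $\sigma$ used in [3]. It repairs [3, Lemma 5], which bounds the trace of the steady-state covariance by $\kappa^2Tr(W_p)\Gamma$ with no condition on $p$. That bound fails for the scalar system with $p=\gamma_1=\frac12$, $A=\sqrt2(1-\gamma_2)$, $B=1$, $K=\frac12-A$ and $\kappa=1$. Indeed, as $(1-\gamma_2)^2\uparrow\frac78$, the variance $\Omega/(1-\upsilon)$ diverges while $\Gamma$ stays bounded.

## Appendix B

*Proof of Proposition 2.* Write the two cost matrices as $\theta\sqrt T\,Y^{(i)}$. If $(x,y,u)$ has second moment $\Sigma\in\mathcal S$, the equality constraint gives $\mathbb Ex_i^2=1+64\,\mathbb Eu_j^2$ and

$$\langle Y^{(i)},\Sigma\rangle=1+\Big(\frac p4+\frac{\bar p}8\Big)\mathbb Ex_i^2+2\bar p\,\mathbb E\Big(u_i+\frac{x_i}4\Big)^2+\bar p\,\mathbb Eu_j^2 .$$

Let $K^{(i)}$ be the feedback $u_i=-x_i/4$, $u_j=0$. Its steady state has trace at most $1+5+\frac54+\frac94+\frac1{16}<\sigma$, and so lies in $\mathcal S$. Therefore every minimizer of $\langle Y^{(i)},\cdot\rangle$ over $\mathcal S$ has policy $(K,M)=(K^{(i)},0)$.

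After the cost with index $i$ is revealed, the next iterate minimizes

$$\tfrac12\|\Sigma-\Sigma_k\|_F^2+\frac{\theta}{4\sqrt\sigma}\langle Y^{(i)},\Sigma\rangle$$

over $\mathcal S$. It thus minimizes $\langle Y^{(i)},\cdot\rangle$ up to $\mathcal O(1/\theta)$, uniformly in $k$ and $T$. By compactness, we can fix $\theta$ so large that the policy $(K_k,M_k)$ of $\Sigma_k$ satisfies

$$\|K_k-K^{(i_k)}\|+\sqrt{Tr(M_k)}\le\tfrac1{160}\qquad(k\ge2),$$

where $i_k$ is the index of the cost at instant $k-1$.

Let $|\cdot|_2$ denote the root mean square, and put $a_k:=|x_{i_k,k}|_2$ and $b_k:=|X_k|_2$. Both are at least $1$. We have $a_2^2=65$ and $b_2^2<133$, so $b_2\le10a_2$.

Suppose that $b_k\le10a_k$. Then $|U_k-K^{(i_k)}X_k|_2\le b_k/160\le a_k/16$, so

$$|u_{i_k,k}|_2\ge\tfrac3{16}a_k,\qquad|U_k|_2\le\tfrac5{16}a_k.$$

The indices alternate and $\sqrt{\bar p}\,\|B\|<9$. Hence (8) gives

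$$a_{k+1}\ge8\,|u_{i_k,k}|_2\ge\tfrac32a_k,\qquad b_{k+1}\le\tfrac12b_k+9\,|U_k|_2+2\le10a_k\le10a_{k+1}.$$

By induction, $a_T\ge(3/2)^{T-2}$. The learner's last stage alone costs at least $\theta\sqrt T\,\bar p\,(3a_T/16)^2$, whereas the total cost of $K^\ast=0$ is at most $\frac54\theta T^{3/2}$. □
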